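# On the Runtime of the Random Gradient Hyper-heuristic for TwoRates: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalised random gradient hyper-heuristic (GRG) keeps a randomly chosen operator until it goes $\tau$ consecutive steps without an improvement. Ma, Oliveto and Warwicker recently showed that GRG, with all $n$ Randomised Local Search operators and a polynomial learning period $\tau\ge n^{\log 9+\epsilon}$, optimises the multimodal TwoRates function in expected time $\mathcal O(n\tau\log n)$. We give a short, elementary proof of a stronger statement: for sufficiently large $n$ and every $\tau\ge 10\,n^{\log 9}\log^2 n$, the expected runtime from any starting point is at most $9n\tau$. The proof counts improvements and operator choices separately, and needs no estimates for unhelpful operators. We also show that the order $n\tau$ is tight when $\tau$ is polynomial and the starting point is uniformly random.

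*Keywords:* Hyper-heuristics, multimodal optimisation, runtime analysis, fitness levels

## 1. Introduction

Selection hyper-heuristics decide during a run which of several low-level heuristics to apply. The Generalised Random Gradient hyper-heuristic (GRG) of Lissovoi, Oliveto and Warwicker [1] does so by a simple rule. It picks a heuristic at random and discards it only after $\tau$ unsuccessful steps in a row, where $\tau$ is called the *learning period*.

The first analyses concerned unimodal functions. With a suitable learning period and constantly many Randomised Local Search operators $\mathrm{RLS}_1,\dots,\mathrm{RLS}_k$, GRG achieves the best runtime these operators allow on LeadingOnes, up to lower order terms [1]. Later work showed that the right learning period depends on the function [2], and that it can be adapted automatically on LeadingOnes [3].

Concerning multimodal optimisation, Krejca and Witt [4] introduced TwoRates, a function with many consecutive local optima, and proved an $\mathcal O(n^{4.5})$ bound for their flex-EA on it. Ma, Oliveto and Warwicker [5, 6] observed that the single operator $\mathrm{RLS}_{4\log n}$ can leave all of these local optima efficiently. Their main result [6, Theorem 5] is that GRG with $H=\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_n\}$ has expected runtime $\mathcal O(n\tau\log n)$ whenever $\tau\ge n^{\log 9+\epsilon}$ for a constant $\epsilon>0$ and $\tau=\mathrm{poly}(n)$.

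Theirs is the only proof of which we are aware. It estimates the jump probabilities with Stirling's formula, and uses a hypergeometric tail bound to sort the operators into three classes. It then solves separate recurrences for the slopes and for the local optima, with auxiliary Markov chains to cover unlikely events.

In this paper we replace that analysis by two counts. A run consists of periods of at most $\tau$ steps, and each period ends with an improvement or with a new operator choice. There are at most $n$ improvements, whichever operators make them. There are at most $8n$ choices in expectation, because the run has four stages and each choice completes the current stage with probability at least $1/(2n)$. For large $n$ and $\tau\ge10\,n^{\log9}\log^2n$, this gives the bound $9n\tau$. The theorem of [6] follows, without its logarithmic factor and without an upper limit on $\tau$.

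Several ingredients come from earlier work. From [6] we take the operator $\mathrm{RLS}_{4\log n}$, the division into slopes and hurdles, and the observation that a suitable operator is unlikely to be discarded before its region is crossed. Successful and failed periods are accounted for separately in [3], for the adaptive variant of GRG. Our count of operator choices is a form of the fitness-level argument [7], and our estimate of a binomial coefficient is standard in the method of types [8, Section 11.1]. Everything we use is proved below.

The paper is organised as follows. Section 2 defines the algorithm and the function. Section 3 bounds the probability of jumping a hurdle. Section 4 proves the main theorem and a matching lower bound for polynomial $\tau$. Section 5 discusses other heuristic sets.

## 2. Preliminaries

Logarithms are to base 2, and $|x|_1$ is the number of one-bits of $x\in\{0,1\}^n$. The operator $\mathrm{RLS}_k$ flips a uniformly random set of exactly $k$ bits.

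### 2.1. The Hyper-heuristic

Algorithm 1 describes GRG for maximising a function $f$ with a heuristic set $H$. We take $\tau$ to be a positive integer, since any other positive value acts as $\lceil\tau\rceil$.

**Algorithm 1** Generalised Random Gradient [1]

```
1: choose x in {0,1}^n uniformly at random
2: repeat
3:     choose h in H uniformly at random; c ← 0
4:     while c < τ do
5:         y ← h(x); c ← c + 1
6:         if f(y) > f(x) then x ← y; c ← 0
```

The runtime $T$ is the number of steps (executions of line 5) until $x$ is optimal. We consider the run only up to that time.

### 2.2. The Benchmark Function

Let $g:=\log n$ and $s:=3n/4-\sqrt n$. As in [4, 6], we consider only those $n$ for which $g$, $s$, $3n/4$ and $\sqrt n/g$ are integers. Then $\sqrt n=2^{g/2}$ is an integer, so $g$ is even. The function is

$$
f(x)=\mathrm{TwoRates}(x):=\begin{cases}
|x|_1 & \text{if } |x|_1<s \text{ or } |x|_1\ge 3n/4,\\
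|x|_1 & \text{if } |x|_1=s+ig \text{ for an integer } i\ge0,\ i\not\equiv1 \pmod 3,\\
-1&\text{otherwise.}
\end{cases}
$$

Thus two OneMax slopes are joined by hurdles of widths $2g$ and $g$. The unique optimum is the all-ones string. Since $f$ depends only on $|x|_1$, it takes at most $n$ non-optimal values.

### 2.3. Notation

A *period* starts whenever the counter $c$ is set to $0$. It is *successful* if it ends with an improvement, and it *fails* if it ends after $\tau$ steps without one. The current point stays the same until the period ends.

A *phase* is the sequence of periods that follow one operator choice and precede the next. A phase ends exactly when a period fails or the optimum is found. Finally, we write

$$p:=\frac{n^{-\log 9}}{10g}.$$

## 3. One Operator for Both Hurdles

We first show that $\mathrm{RLS}_{4g}$ jumps either kind of hurdle with probability at least $p$. Sharper estimates appear in [6, Theorem 1], but the binomial theorem gives all that we need.

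**Lemma 1.** *Let $n$ be sufficiently large, $s\le|x|_1<3n/4$ and $d\in\{g,2g\}$. Applied to $x$, the operator $\mathrm{RLS}_{4g}$ creates a point with $|x|_1+d$ one-bits with probability at least $p$.*

*Proof.* Let $j:=2g-d/2$, so that $j\in\{g,3g/2\}$ is an integer. We need the probability $P$ that exactly $j$ of the $4g$ flipped bits are one-bits.

Draw the $4g$ positions one at a time without replacement. Before each draw, at least $3n/4-\sqrt n-4g$ one-bits and at least $n/4-4g$ zero-bits remain, among at most $n$ positions. Put $\lambda:=1-1/(8g)$, and note that $(\sqrt n+4g)/n=o(1/g)$. Hence, for large $n$ and whatever the earlier draws, the next draw is a one-bit with probability at least $3\lambda/4$ and a zero-bit with probability at least $\lambda/4$.

Bernoulli's inequality gives $\lambda^{4g}\ge1/2$. Summing over the $\binom{4g}{j}$ possible orders and using $g\le j\le 2g$, we get

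$$
P\ \ge\ \lambda^{4g}\binom{4g}{j}\frac{3^{j}}{4^{4g}}\ \ge\ \frac12\binom{4g}{g}\frac{3^{g}}{4^{4g}}.
$$

In the expansion $4^{4g}=\sum_{i=0}^{4g}\binom{4g}{i}3^{4g-i}$, the ratio of term $i$ to term $i-1$ is $(4g-i+1)/(3i)$. This ratio is at least $1$ exactly when $i\le g$. So term $g$ is the largest, and $4^{4g}\le(4g+1)\binom{4g}{g}3^{3g}$. Therefore

$$
P\ \ge\ \frac{9^{-g}}{8g+2}\ \ge\ \frac{n^{-\log9}}{10g}\ =\ p. \qquad\square
$$

## 4. The Runtime with the Complete Heuristic Set

Throughout this section, $H=\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_n\}$. Our main result is the following.

**Theorem 1.** *Let $n$ be sufficiently large and $\tau\ge10\,n^{\log9}\log^2n$. From any initial point, the expected runtime of GRG with the complete heuristic set on TwoRates is at most $9n\tau$.*

For every constant $\epsilon>0$ we have $n^\epsilon\ge10\log^2n$ when $n$ is large. Hence Theorem 1 implies [6, Theorem 5] over its whole parameter range.

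For the proof, we divide the non-optimal points into four *stages* according to their fitness, and assign an operator to each stage.

| Stage | Fitness | Assigned operator |
|---|---|---|
| Inside a gap | $f(x)=-1$ | $\mathrm{RLS}_n$ |
| First slope | $0\le f(x)<s$ | $\mathrm{RLS}_1$ |
| Hurdles | $s\le f(x)<3n/4$ | $\mathrm{RLS}_{4g}$ |
| Second slope | $3n/4\le f(x)<n$ | $\mathrm{RLS}_1$ |

The fitness never decreases, so a stage that has been left is never entered again. We show that each assigned operator makes progress throughout its stage, and deduce that few phases start in each stage.

**Lemma 2.** *Let $n$ be sufficiently large. At every point of a stage, the assigned operator finds an improvement in one step with probability at least $p$.*

*Proof.* A point inside a gap has more than $s$ one-bits. The operator $\mathrm{RLS}_n$ produces its complement, which has fewer than $n-s<s$ one-bits and hence non-negative fitness.

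On either slope, flipping any zero-bit is an improvement. So $\mathrm{RLS}_1$ succeeds with probability at least $1/n\ge p$.

In the hurdle stage, $|x|_1=s+ig$ for some integer $i\ge0$. At least one of $i+1$ and $i+2$ is not congruent to $1$ modulo $3$. Thus, for some $d\in\{g,2g\}$, every point with $|x|_1+d$ one-bits is an improvement, and Lemma 1 applies. $\square$

**Lemma 3.** *Under the assumptions of Theorem 1, the expected number of phases that start in any given stage is at most $2n$.*

*Proof.* Consider a phase that starts in stage $A$, and condition on the whole run before its operator is chosen. With probability $1/n$, the choice is the operator assigned to $A$. Suppose that it is.

The phase can end in $A$ only if one of its periods starts in $A$ and fails. By Lemma 2 and $p\tau\ge g$, a period that starts in $A$ fails with probability at most $(1-p)^\tau\le e^{-g}$, whatever happened before. The phase has at most $n$ periods, because they start at distinct non-optimal fitness values. By a union bound, the phase ends in $A$ with probability at most

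$$ne^{-g}=(2/e)^g\le 1/2.$$

So, whatever the past, a phase that starts in $A$ is the last such phase with probability at least $1/(2n)$. The probability that more than $t$ phases start in $A$ is therefore at most $(1-1/(2n))^t$. Summing over $t\ge0$ proves the claim. $\square$

The main theorem now follows by counting periods.

*Proof (of Theorem 1).* Let $N$ be the number of phases. The whole run contains at most $n$ successful periods, because each leaves a non-optimal fitness value for good. It contains at most $N$ failed periods, because each ends a phase. No period lasts more than $\tau$ steps, so in every run

$$T\le(n+N)\,\tau .$$

Applying Lemma 3 to the four stages gives $\mathbb E[N]\le8n$. Hence $\mathbb E[T]\le9n\tau$. $\square$

We finish the section by showing that the order $n\tau$ cannot be improved for polynomial learning periods.

**Theorem 2.** *Let $\tau\le n^c$ for a constant positive integer $c$. From a uniformly random initial point, the expected runtime of GRG with the complete heuristic set on TwoRates is $\Omega(n\tau)$.*

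*Proof.* Call $\mathrm{RLS}_k$ *extreme* if $\min(k,n-k)\le c+1$. There are at most $2c+3$ extreme operators. From any point, any other operator creates the optimum in one step with probability at most $1/\binom nk\le1/\binom n{c+2}$.

Let $L:=\lfloor n/(4c+6)\rfloor$. A phase that ends with a failure lasts at least $\tau$ steps, so the first $L\tau$ steps belong to the first $L$ phases. Hence $T\le L\tau$ requires one of three events:

- the initial point is optimal;
- one of the first $L$ chosen operators is extreme;
- an operator that is not extreme creates the optimum within the first $L\tau$ steps.

By a union bound,

$$
\Pr[T\le L\tau]\ \le\ 2^{-n}+\frac{L(2c+3)}{n}+\frac{L\tau}{\binom n{c+2}}\ \le\ \frac12+\mathcal O\!\left(\frac1n\right).
$$

Thus $\mathbb E[T]\ge(1/2-o(1))L\tau=\Omega(n\tau)$. $\square$

## 5. Conclusion and Discussion

For polynomial $\tau\ge10\,n^{\log9}\log^2n$ and uniform initialisation, GRG with the complete heuristic set has expected runtime $\Theta(n\tau)$ on TwoRates. At the smallest such learning period this is $\Theta(n^{1+\log9}\log^2n)$, where $1+\log 9<4.17$.

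The extra logarithm in [6] arises because each of $\mathcal O(\log n)$ moderately useful operators is charged for up to $n/4$ improvements whenever it is selected. All operators together make at most $n$ improvements in the entire run. Counting these once removes both the logarithm and the need to classify the operators.

The proof uses the heuristic set only through its size and the assigned operators. Suppose that $H$ contains $\mathrm{RLS}_1$ and $\mathrm{RLS}_{4g}$, and that the initial fitness is non-negative. Then only three stages occur, and Lemma 3 holds with $2|H|$ in place of $2n$. For $n$ and $\tau$ as in Theorem 1, this gives $\mathbb E[T]\le(n+6|H|)\tau$.

The condition on the initial fitness cannot simply be dropped. For large $n$, take a point with $s+6g+3$ one-bits. Its fitness is $-1$, as is that of all its offspring under $\mathrm{RLS}_1$ and, by parity, under $\mathrm{RLS}_{4g}$. With only these two operators, GRG never leaves this point. The two-operator bounds in [6, Theorems 3 and 4] should therefore be read as excluding such exponentially unlikely initial points. With the complete set, $\mathrm{RLS}_n$ removes this obstacle.

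Our upper bound relies on $\tau$ being long enough for one operator to cross all the hurdles without failing. We leave the exact order of the runtime for shorter learning periods open.
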